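# Provably Learning Occluded Objects in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory explains when objects can be recovered from unlabeled images, but it typically assumes a smooth scene generator, unlimited data, and a learner that reaches a global optimum. We remove all three assumptions. In our model, each pixel shows one of several statistically dependent objects, and the rule that decides which one is arbitrary. We first prove that every image distribution has a unique decomposition into irreducible objects. We then give an algorithm that learns this decomposition when single objects are rendered smoothly. For objects with a fixed number $M$ of degrees of freedom and an unknown, well-conditioned renderer of smoothness $\beta$, it uses $n$ unlabeled images to segment a new image exactly, except with probability $\tilde O(n^{-\beta/(\beta+M)})$. Its sample size and running time are polynomial in the numbers of pixels and objects. The rate is optimal up to logarithms, even among learners given the true masks and latents. For every piecewise analytic renderer, including neural decoders, the rate can be brought arbitrarily close to $1/n$. The guarantees extend to unseen combinations of objects, to the completion of hidden parts, and to a limited number of arbitrarily blended pixels.

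## 1. Introduction

Infants can perceive two fragments on either side of an occluder as one object (Kellman & Spelke, 1983). Deciding which parts of an image belong together is known as the binding problem, and solving it is widely seen as a prerequisite for compositional generalization (Greff et al., 2020). Slot-based models solve it without labels on many datasets, by rendering each object separately and assigning pixels to objects through masks (Burgess et al., 2019; Locatello et al., 2020).

Brady et al. (2023) gave the first theoretical account of this success. They showed that objects are identifiable if the scene generator is a diffeomorphism, each pixel depends locally on one slot, and no slot splits into independent mechanisms. They left open occlusion, translucency, permutation-invariant generators, oversized slots, and efficient optimization. The first gap is substantial: their assumptions imply that no pixel ever changes its owner (Prop. 1), so a single segmentation fits all images. Later theories admit richer interactions between slots, but they still describe exact solutions at the population level (§4). They do not say whether objects can be *learned* with a feasible amount of data and computation.

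We show that they can, under arbitrary occlusion. The idea is to avoid modeling whole scenes. Any $M+1$ pixels of one object satisfy an equation, because the object has only $M$ degrees of freedom. Different objects may be correlated, but no equation ties them together. It therefore suffices to learn, for small sets of pixels, the thin surfaces on which their values concentrate. The surfaces that a new image touches reveal its objects.

**Structure and Main Contributions.** In §2 we define a layered model with arbitrary occlusion. In §3 we prove the following.

- Irreducibility is necessary and sufficient for the objects of a model to agree with a canonical decomposition of the image distribution. This needs no continuity, invertibility, or knowledge of the number or size of the slots (Thm. 1).
- Our *main result* is that irreducible objects can be learned with polynomially many samples and in polynomial time, and that the learner generalizes to new compositions (Thm. 2).
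- For well-conditioned renderers the rate is minimax optimal up to logarithms, and supervision cannot improve it (Thm. 3).
- The learner yields slots that do not depend on how an object is occluded (Thm. 4), and it tolerates pixels that blend several objects (Thm. 5).

To our knowledge, these are the first finite-sample and polynomial-time guarantees for unsupervised object discovery with a nonparametric renderer.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf x_S$ for the coordinates of $\mathbf x$ in $S$. The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{vol}$ is Lebesgue measure. The letter $C$ denotes constants that depend only on the integers $m$ and $\beta$ of §2.3, and $\tilde O$ hides logarithmic factors.

## 2. Generative Model

### 2.1 Slots and Occlusion

**Definition 1 (Layered Model).** A *layered model* consists of random *slots* $o_1,\dots,o_K$ in a standard Borel space, a measurable *renderer* $\mathbf a$ that maps a slot to $\mathbb R^N$, and a random *owner map* $\sigma:[N]\to[K]$. The image is

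$$x_u=a_u(o_{\sigma(u)}),\qquad u\in[N].\tag{1}$$

The slots must be *separate*: their joint law is absolutely continuous with respect to the product of their marginals. The nonempty sets $B_k=\sigma^{-1}(k)$ are the *regions* of the scene.

Slots are separate whenever they have a joint density or finite total correlation. They need not be independent or have full support.

The owner map may depend on the slots, and on further randomness, in any way. This covers depth ordering, interlocking objects, and regions that are cut into many fragments. A slot may own no pixels, so the number of visible objects can vary. The map from slots to images is typically discontinuous, non-injective and permutation invariant.

The generators of Brady et al. (2023) correspond to a constant owner map.

**Proposition 1.** *Let $\mathbf f:(\mathbb R^M)^K\to\mathbb R^N$ be $C^1$. Suppose that at every point, each pixel has a nonzero gradient with respect to at most one slot. Then each pixel is a function of a single slot, the same one at all points.*

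### 2.2 Mechanisms and Irreducibility

Any image distribution has a layered model with one slot. To exclude such models, we ask that no region can be divided into parts that are themselves separate.

**Definition 2 (Irreducibility).** An event $F$ *separates* disjoint pixel sets $A,A'$ if the measure $\mathbb P(F,\ (\mathbf x_A,\mathbf x_{A'})\in\cdot\,)$ is absolutely continuous with respect to a product of two $\sigma$-finite measures. A model is *irreducible* if no event of positive probability on which $A\cup A'$ is a region separates nonempty sets $A,A'$.

For learning, we assume that single objects are rendered smoothly. The owner map remains arbitrary.

**Definition 3 (Smooth Model).** In a *smooth model*, each slot is a pair $o_k=(\tau_k,\mathbf z_k)$ of a type $\tau_k\in[T]$ and a latent $\mathbf z_k$ in a nonempty open set $\mathcal Z_{\tau_k}\subseteq(0,1)^M$. The latents have a joint density. Each map $\mathbf a(\tau,\cdot):\mathcal Z_\tau\to[0,1]^N$ is $C^1$, and for each $S\subseteq[N]$ the Jacobian of $\mathbf a_S(\tau,\cdot)$ has constant rank $r_\tau(S)$.

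Types may depend on the latents, so they can represent object classes or the pieces of a piecewise-defined renderer.

A set $S$ is *free* for type $\tau$ if $r_\tau(S)=|S|$, and *tied* otherwise. In a scene we put

$$r(S)=\sum_k r_{\tau_k}(S\cap B_k)$$

and define free and tied sets in the same way. A *circuit* is a minimal tied set. Every circuit lies within one region and has at most $M+1$ pixels. We call a set $B$ *irreducible* if

$$r(A)+r(B\setminus A)>r(B)\quad\text{for all }\ \emptyset\ne A\subsetneq B.\tag{2}$$

This is the rank condition of Brady et al. (2023). It agrees with Defn. 2.

**Proposition 2.** *A smooth model is irreducible if and only if almost surely every region satisfies (2).*

Condition (2) says that the Jacobian rows indexed by $B$ form a connected matroid. Equivalently, any two pixels of $B$ lie in a common circuit contained in $B$ (Whitney, 1935; Oxley, 2011, Ch. 4). Small sets of pixels can therefore certify a whole object.

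### 2.3 Probes and Regularity

Fix $m\ge1$ and a family $\mathcal S$ of *probes*: nonempty sets of at most $m+1$ pixels. We require that $\mathcal S$ contains all singletons and is closed under taking nonempty subsets. The *segments* of a scene are the connected components of the hypergraph on $[N]$ whose edges are the circuits in $\mathcal S$. A segment never meets two regions.

The *default* family consists of all sets of at most $M+1$ pixels, so that $m=M$. With this choice, **every irreducible region is a segment**. A pixel with zero gradient forms a segment by itself, just as it belongs to no slot in Brady et al. (2023). If objects are already connected by circuits inside windows of bounded size, then $O(N)$ probes suffice.

A *patch* in $[0,1]^{d+1}$ is the closure of the image of a $C^\beta$ map $(0,1)^d\to[0,1]^{d+1}$ whose partial derivatives of orders $1,\dots,\beta$ are bounded by $1$. For $d=0$ it is a point.

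**Definition 4 (Regularity).** Let $\alpha\in(0,1]$, and let $\beta,L\ge1$ be integers. The renderer is *$(\alpha,\beta,L)$-regular* if the following hold for every type $\tau$ and probe $S$.

1. If $S$ is tied for $\tau$, then $L$ patches cover $\mathbf a_S(\tau,\mathcal Z_\tau)$.
2. If $S$ is free for $\tau$, then $\mathbf a_S(\tau,\cdot)$ pushes Lebesgue measure on $\mathcal Z_\tau$ forward to a density of $L^{1/(1-\alpha)}$-norm at most $L$.

We call the case $\alpha=1$ of bounded densities *well-conditioned*. Smaller values of $\alpha$ allow folds and other singularities. Regularity is automatic for a large class of renderers.

**Proposition 3.** *Suppose each $\mathbf a(\tau,\cdot)$ extends analytically to a neighborhood of $[0,1]^M$. Then there is $\alpha>0$ such that, for every $\beta$, the renderer is $(\alpha,\beta,L)$-regular for some $L$. For affine maps one can take $\alpha=1$.*

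We call these renderers *piecewise analytic*. Their ranks become constant after a closed null set is removed from each $\mathcal Z_\tau$. They include networks with ReLU and analytic activations, with one type per activation pattern.

Finally, let $\Lambda\ge1$ bound the joint density of any $m+1$ or fewer of the latents $\mathbf z_k$. Our bounds involve

$$H=2^{m+1}TL,\qquad D=\Lambda\,(KTL)^{m+1}.$$

## 3. Theory: Identifiability and Learnability

We begin with what the image distribution determines. Complete proofs of all results are in Appx. A.

**Theorem 1 (Unique Decomposition).** *For every random image $\mathbf x\in\mathbb R^N$ there is a measurable map $\pi^*$ from images to partitions of $[N]$, depending only on the law of $\mathbf x$, such that:*

1. *In every layered model with this law, each region is almost surely a union of blocks of $\pi^*(\mathbf x)$.*
2. *The regions are almost surely exactly the blocks if and only if the model is irreducible.*
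3. *An irreducible layered model with this law exists.*

**Proof Sketch.** For each partition, the Lebesgue decomposition isolates the images at which its blocks are separate. If two partitions have this property, so does their common refinement. Hence almost every image has a finest such partition.

This has consequences for slot-based models. A *masked auto-encoder* computes codes and an owner map from $\mathbf x$ by any measurable rule, and decodes them as in (1). We call its regions *masks*.

**Corollary 1.** *Consider masked auto-encoders with zero reconstruction error.*

1. *Let the data model be irreducible. If the codes are separate, then almost surely no region is split, whatever the code dimension. Among such auto-encoders, the expected number of masks is maximal exactly when the masks are almost surely the regions.*
2. *Let the data model be smooth, and let the auto-encoder have $\hat K$ codes in $\mathbb R^M$ with locally Lipschitz decoders. In almost every scene with $\hat K$ irreducible regions of rank $M$, each of these regions lies within one mask, and no two lie in the same mask.*

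**Learning from Samples.** We observe $n$ independent images $\mathbf y$, which may be noisy versions of $\mathbf x$. The learner has parameters $\beta$, $\varepsilon\in(0,\frac12]$ and $h$, where $1/h$ is a positive integer. Put

$$\delta=h^\beta,\qquad \lambda=\log\frac2{\varepsilon h},\qquad R=m+e^m+\beta^m+1,\qquad c=(6R+18)^{m+1}.$$

For a probe $S$, let $d=|S|-1$ and $G=\delta\mathbb Z^d\cap[-h,h]^d$. A *tube* is the set of points within distance $R\delta$ of $q(G)$, where $q:\mathbb R^d\to\mathbb R^S$ is a polynomial map of degree less than $\beta$ with coefficients in $\delta\mathbb Z\cap[-1,1]$. We write $U^{+j}$ for the closed $j\delta$-neighborhood of a set $U$.

> **Training.** For each probe $S$, repeatedly select the tube that contains the most training points $\mathbf y_S$ not yet covered, as long as this number is at least $\theta=8c\,n\varepsilon h^d$. Let $U_S$ be the union of the selected tubes.
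>
> **Inference.** Given a new image $\mathbf y$, *flag* every probe with $\mathbf y_S\in U_S^{+2}$. Return the connected components of the hypergraph whose edges are the minimal flagged probes.

**Theorem 2 (Efficient Learning).** *Consider a smooth model with an $(\alpha,\beta,L)$-regular renderer and arbitrary noise satisfying $\|\mathbf y-\mathbf x\|\le\delta$. Suppose that*

$$D\delta^\alpha\le\varepsilon\qquad\text{and}\qquad n\ge C\lambda\,\varepsilon^{-1}h^{-m}.$$

*Then the learner runs in time $|\mathcal S|\,n^C$, and the following hold.*

1. *It returns exactly the segments of a fresh image, except with probability at most*
$$\mathrm{err}=C\,|\mathcal S|\,H\,\varepsilon\log n.$$
2. *Let the test image come from another smooth model $\mathbb P'$ with the same renderer and noise bound, where $K$ and $\Lambda$ are upper bounds for both models. Suppose that for some $\Gamma\ge1$, every probe $S$, and every Borel set $E$ of slot values,*
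$$\mathbb P'(\exists k:\ S\subseteq B_k,\ o_k\in E)\le\Gamma\;\mathbb P(\exists k:\ S\subseteq B_k,\ o_k\in E).\tag{3}$$
*Then the error probability is at most $\Gamma\cdot\mathrm{err}$.*

Probabilities are taken over both the training set and the test image.

**Proof Sketch.** The law of $\mathbf x_S$ is a mixture of mass on a few hypersurfaces, when $S$ is tied, and an unknown density, when $S$ is free. The density can rarely fill a tube up to the threshold, so most greedy steps make progress on the hypersurfaces. Training therefore stops after few steps. A union of few tubes has small volume, which controls false flags. It also has a short description, which controls missed circuits.

**Corollary 2.** *For fixed $m$ and $\beta$, error probability $\xi$ is achieved with*

$$n=\tilde O\Big(\big(|\mathcal S|H/\xi\big)^{1+\frac m{\alpha\beta}}\;D^{\frac m{\alpha\beta}}\Big)\tag{4}$$

*images. For noiseless images and suitable parameters:*

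1. *The error is $\tilde O(n^{-\alpha\beta/(\alpha\beta+m)})$.*
2. *For every piecewise analytic renderer and every $\kappa>0$, the error is $O(n^{-1+\kappa})$.*
3. *In every smooth model the error tends to zero, even without regularity or a bound $\Lambda$.*

For $\alpha=1$ the exponent cannot be improved.

**Theorem 3 (Lower Bound).** *For all $m,\beta\ge1$ there are $L$ and $c'>0$ with the following property. Take any $n\ge1$ and any learner, even one that is given the slots and owner maps of its training images. There is an irreducible smooth model with $M=m$, $N=m+2$, $K=T=2$ and $\Lambda=1$, which is $(1,\beta,L)$-regular for the default probes, on which the learner segments a fresh noiseless image incorrectly with probability at least $c'n^{-\beta/(\beta+m)}$. If the renderer is required to be affine, the same holds with probability at least $1/(8n)$.*

**Implications for Object-Centric Learning.** A scene can have $KM$ degrees of freedom, yet the exponent in (4) does not involve $K$. This makes precise the sample efficiency that motivates object-centric learning. In the well-conditioned case, Thms. 2 and 3 together show that annotation does not improve the worst-case rate beyond logarithms. Finally, condition (3) concerns one object at a time. Test scenes may contain more objects than any training scene, in combinations that have probability zero during training.

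**Recovering Slots.** A slot should describe an object in the same way however it is occluded. Let $\mathcal O$ be a Borel set that almost surely contains every visible slot. Give each $o\in\mathcal O$ a measurable *silhouette* $W(o)\subseteq[N]$, such that $B_k\subseteq W(o_k)$. Our target is the *sprite*

$$\phi(o)=\big(W(o),\ \mathbf a_{W(o)}(o)\big).$$

If different slots have different sprites, then $\phi$ is an invertible function of one slot, in the spirit of slot identifiability. The distance between two sprites is the maximum difference of their values if their silhouettes agree, and infinite otherwise.

Completion requires that hidden parts are sometimes seen and that the visible part is informative. Fix a Borel set $\mathcal O_0\subseteq\mathcal O$ of foreground objects, partitioned into $Q$ Borel classes of sprite diameter at most $\rho$.

- The set $\mathcal O_0$ is *$\gamma$-exposed* if, for every Borel $E\subseteq\mathcal O_0$,
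$$\mathbb P\big(\exists k:\ o_k\in E,\ B_k=W(o_k)\text{ is a segment}\big)\ge\gamma\,\mathbb P\big(\exists k:\ o_k\in E,\ B_k\ne\emptyset\big).$$
- A region $B_k$ *determines $o_k$ within $\rho'$* if every $o\in\mathcal O$ with $B_k\subseteq W(o)$ and $\|\mathbf a_{B_k}(o)-\mathbf a_{B_k}(o_k)\|\le\rho+4\delta$ has a sprite within $\rho'<\infty$ of $\phi(o_k)$.

For an $\ell$-Lipschitz renderer with $V$ silhouettes, one can take $Q\le TV\lceil\ell/\rho\rceil^M$. With default probes, irreducible silhouettes and a uniformly random depth order, one can take $\gamma=1/K$.

The encoder segments $n'$ further images and stores each segment as a pair $(B',\mathbf y'_{B'})$. It encodes a segment $B$ of a test image by a largest stored pair with $B\subseteq B'$ and $\|\mathbf y'_B-\mathbf y_B\|\le\rho+2\delta$. It is never told which stored objects are unoccluded.

**Theorem 4 (Slot Recovery).** *In the setting of Thm. 2(1), let $\mathcal O_0$ be $\gamma$-exposed. The following holds except with probability at most $(n'+1)\,\mathrm{err}+Q/(\gamma n')$. Every $o_k\in\mathcal O_0$ in the test scene whose region is a segment and determines it within $\rho'$ receives a code within $\rho'+\delta$ of $\phi(o_k)$.*

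Taking $n'=\lceil Q/(\gamma\xi)\rceil$ and $\mathrm{err}\le\xi/(n'+1)$ gives failure probability at most $2\xi$ at polynomial cost.

**Blended Pixels.** Anti-aliased borders, reflections and translucent parts violate (1). We allow each training and test image to contain up to $t$ *mixed* pixels, whose positions and values depend arbitrarily on the scene. Training and flagging are unchanged.

To compare pixels $u\ne v$, go through the minimal flagged probes that contain both. Keep each probe that meets those already kept only in $\{u,v\}$. *Link* $u$ and $v$ if more than $t$ probes are kept, or if $\{u,v\}$ is itself a minimal flagged probe.

**Theorem 5 (Robustness).** *Consider a smooth model that is $(\alpha,\beta,L)$-regular for the default probes, with $|y_u-x_u|\le\delta$ at all unmixed pixels. Suppose that $D(\delta/\varepsilon)^\alpha\le\varepsilon$ and $n\ge C\lambda\,\varepsilon^{-2}h^{-m}$. Except with probability at most $C|\mathcal S|H\varepsilon$, the following hold for all unmixed pixels $u\ne v$ of a fresh image.*

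1. *If they lie in different regions, they are not linked.*
2. *If they lie in a region that remains irreducible after deleting any $tM$ or fewer pixels, they are linked.*

## 4. Related Work

**Identifiable Object-Centric Learning.** Condition (2) and the rank count behind Cor. 1(2) come from Brady et al. (2023). Lachapelle et al. (2023) treat additive decoders and show that $C^2$ compositional generators are additive, from which Prop. 1 follows in that case. They and Wiedemer et al. (2024) prove compositional generalization. Brady et al. (2025) allow polynomial interactions between slots. Matthes et al. (2026) cover locally invertible generators and permit overlapping objects under sparsity conditions. Kori et al. (2024, 2025) obtain identifiability up to affine maps from Gaussian mixture priors, and the later paper resolves occlusion through multiple views. All of these are population-level results. Several allow smooth interactions at every pixel, which our model does not.

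**Learning under Occlusion.** Layered models are classical in natural image statistics (Lee et al., 2001). The closest algorithmic work is by Blum & Ravichandran (2024). They learn a finite library of one-dimensional strings that share no long substring and are selected and placed uniformly at random. Their algorithm exploits the fact that single-object windows are more frequent than mixed ones, and they also study adversarial corruption. Our flags are a continuous counterpart of their frequency test, and Thm. 4 shares their idea of waiting to see an object whole. We treat continuous families of dependent objects under arbitrary owner maps. Grouping by unexpectedly frequent coincidences goes back to Barlow (1989), and Isola et al. (2014) apply it to pairs of pixels.

**Surfaces in Clutter.** Tubes around polynomial pieces are taken from Arias-Castro et al. (2006, 2010). The exponent $\beta/(\beta+m)$ appears there in the detection of a hypersurface in uniform clutter. Genovese et al. (2012) study manifold estimation under clutter. Combining greedy covering with a description-length bound is due to Blumer et al. (1989). Prop. 3 uses the Yomdin–Gromov parametrization theorem in the form proved by Pila & Wilkie (2006). Glazer et al. (2022) study the integrability of analytic pushforwards in depth.

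## 5. Examples

This paper contains no experiments. The following examples show what the assumptions require, and each allows any owner map.

**Flat Sprites.** Let $a_u(\mathbf z)=z_1$ be the color, and let the other latents control the silhouette. Any two pixels of an object form a circuit. We can take $m=\alpha=L=1$, however large $M$ is.

**Moving Shaded Objects.** Place the pixels on a regular square grid in $[0,1]^2$, and let $a_u(\mathbf z)=\frac12\|u-\mathbf z\|_2^2$ for $\mathbf z\in(0,1)^2$. Two pixel values have a joint density whether or not they share an object. Any three pixels of one object form a circuit, and $\mathbf a_S$ itself parametrizes a patch for every $\beta$. So every region with at least three pixels is irreducible.

A pair $u,v$ gives an at most two-to-one map whose Jacobian determinant has absolute value $\|u-v\|_2$ times the distance from $\mathbf z$ to the line through $u$ and $v$. Formula (6) below with $p=3/2$ gives $\alpha=1/3$ and $L=O(N^{1/6})$. Exact segmentation then needs

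$$\tilde O\big((N^{19/6}/\xi)^{1+6/\beta}\,(\Lambda K^3N^{1/2})^{6/\beta}\big)$$

images, for any fixed $\beta$.

**Neural Decoders.** Let $a_u(\mathbf z)=\operatorname{sigmoid}(\mathbf w_u^\top\psi(\mathbf z))$, where $\psi$ is a piecewise analytic network whose Jacobian has rank $M$ almost everywhere. For almost all output weights, every set of $M$ pixels is free. Irreducibility then only requires that an object shows more than $M$ pixels. The condition in Thm. 5(2) requires more than $(t+1)M$ pixels.

## 6. Discussion

**Limitations of Theory.** Our algorithm establishes tractability and is not meant as a practical method. Its running time has an exponent that grows with $m$ and $\beta$, and the noise it tolerates is polynomially small. We prove nothing about gradient descent. The lower bound matches the dependence on $n$ for $\alpha=1$, but we do not claim that the dependence on $N$ and $K$ is optimal. Shared lighting and translucency over most of the image lie outside the model.

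**Relationship to Existing Definitions of Objects.** Statistical independence is too strict a criterion for distinct objects, since objects co-occur. Brady et al. (2023) therefore turned to a rank condition. Thm. 1 and Prop. 2 show that this condition can be expressed through the image distribution alone. Dependence between objects changes a density, whereas dependence within an object makes the law singular. One consequence is that parts with unrelated appearance, joined only by a hard silhouette, count as different objects.

**Extensions of Theory.** The segmentation analysis rests on the two properties in Lemma 2. It may therefore extend to interacting objects whenever circuits within objects are smaller than circuits across them. Increasing the probe size produces nested partitions, which suggests a definition of part-whole hierarchies.

**Concluding Remarks.** For regular renderers, the condition that makes objects identifiable also makes them learnable in polynomial time under arbitrary occlusion. In the well-conditioned case, unlabeled images achieve the minimax rate of fully annotated ones, up to logarithms.

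## A. Proofs

### A.1 Lemmata

Let $\nu$ be a finite measure on a finite product of spaces, and let $\pi$ partition the factors. Call $\nu$ *$\pi$-split* if $\nu\ll\bigotimes_{B\in\pi}\zeta_B$ for some $\sigma$-finite measures $\zeta_B$. These can be taken finite. The property is therefore preserved by restrictions, by maps that act on each block separately, and by countable sums of finite total mass. Write $\nu_B$ for the marginal on $B$.

**Lemma 1.** *If $\nu$ is $\pi$-split, then $\nu\ll\bigotimes_{B\in\pi}\nu_B$. If it is also $\pi'$-split, then it is split for the common refinement of $\pi$ and $\pi'$.*

*Proof.* Each $\nu_B$ has a density $f_B$ with respect to $\zeta_B$. The measure $\nu$ is concentrated on $\prod_B\{f_B>0\}$, where $\bigotimes\zeta_B$ and $\bigotimes\nu_B$ have the same null sets. This proves the first claim.

Projecting $\nu\ll\bigotimes_{B'\in\pi'}\nu_{B'}$ to a block $B\in\pi$ gives $\nu_B\ll\bigotimes_{B'}\nu_{B\cap B'}$, where empty intersections are omitted. Products preserve absolute continuity, so
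$$\nu\ll\bigotimes_B\nu_B\ll\bigotimes_{B,B'}\nu_{B\cap B'}.\qquad\square$$

The next lemma transfers regularity from objects to scenes.

**Lemma 2.** *In an $(\alpha,\beta,L)$-regular smooth model, every probe $S$ has two properties. First, there are $H$ patches whose union contains $\mathbf x_S$ whenever $S$ is tied. Second, for every Borel set $E$,*

$$\mathbb P(S\text{ is free},\ \mathbf x_S\in E)\le D\operatorname{vol}(E)^\alpha.\tag{5}$$

*Proof.* If $S$ is tied, then some $S'=S\cap B_k$ is tied for $\tau_k$. So $\mathbf x_S$ lies in the product of one of $L$ patches with $[0,1]^{S\setminus S'}$, and this product is a patch. There are at most $2^{m+1}T$ choices of $S'$ and the type.

For (5), fix the restriction of $\sigma$ to $S$ and the types of the slots involved, in such a way that $S$ is free. There are at most $(KT)^{m+1}$ choices. On the corresponding event, $\mathbf x_S=(\mathbf a_{S\cap B_k}(\tau_k,\mathbf z_k))_k$. The law of these latents, restricted to the event, is at most $\Lambda$ times Lebesgue measure on $\prod_k\mathcal Z_{\tau_k}$. Hence the restricted law of $\mathbf x_S$ has a density bounded by $\Lambda$ times a tensor product of at most $m+1$ densities from Defn. 4. This product has $L^{1/(1-\alpha)}$-norm at most $L^{m+1}$. Apply Hölder's inequality and sum over the choices. $\square$

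**Lemma 3.** *Let $\mathcal T$ be the set of tubes for a probe of size $d+1$. Then:*

1. *$|\mathcal T|\le(3/\delta)^{(m+1)\beta^m}$, and so $\log(|\mathcal T|+1)\le C\lambda$.*
2. *Every tube $U$ satisfies $\operatorname{vol}(U^{+3})\le c\,\delta h^d$.*
3. *The closed $\delta$-neighborhood of a patch is covered by $h^{-d}$ tubes.*

*Proof.* The polynomial map has at most $(d+1)\beta^d$ coefficients, each with at most $3/\delta$ values. The set $U^{+3}$ is a union of at most $(3h/\delta)^d$ cubes of side $2(R+3)\delta$. This gives the first two claims.

Let $\chi$ parametrize a patch. Divide $(0,1)^d$ into $h^{-d}$ cubes of side $h$. For the cube with center $\mathbf s_0$, let $q$ be the Taylor polynomial of $\chi(\mathbf s_0+\cdot)$ of degree $\beta-1$, with coefficients rounded to $\delta\mathbb Z\cap[-1,1]$. For $\mathbf s$ in the cube, round $\mathbf s-\mathbf s_0$ toward zero to obtain $\mathbf g\in G$. The errors from rounding the argument, truncating the expansion, and rounding the coefficients give
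$$\|\chi(\mathbf s)-q(\mathbf g)\|\le d\delta+\frac{(dh)^\beta}{\beta!}+\beta^d\delta\le(R-1)\delta.$$
The resulting finite union of closed sets also covers the closure of the image. Enlarging the radius by $\delta$ proves the third claim. $\square$

### A.2 Propositions

**Proof of Proposition 1.** Fix a pixel $u$, and let $\Omega_k$ be the open set where $\partial f_u/\partial\mathbf z_k\ne0$. On any open box in $\Omega_k$, the gradients with respect to the other slots vanish. So on that box $f_u$, and hence $\partial f_u/\partial\mathbf z_k$, depends only on $\mathbf z_k$.

Fix $\mathbf z\in\Omega_k$ and consider the slice on which slot $k$ equals $\mathbf z_k$. The points of the slice where this gradient takes its value at $\mathbf z$ form a nonempty set that is both closed and open. They therefore fill the slice. Thus membership in $\Omega_k$ depends only on slot $k$.

If $\Omega_k$ and $\Omega_j$ were both nonempty for $k\ne j$, they would intersect, contrary to the assumption. So the gradients with respect to all slots but one vanish everywhere. $\square$

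**Proof of Proposition 2.** Sub-events of a separating event also separate. It therefore suffices to consider an event $F$ of positive probability on which $\sigma$ and the types are constant, and a region $B=A\sqcup A'$ of type $\tau$. We show that $F$ separates $A,A'$ if and only if $r(A)+r(A')=r(B)$.

Let $\nu=\mathbb P(F,\ \mathbf x\in\cdot\,)$. If $S\subseteq B$ is free, then $\mathbf a_S(\tau,\cdot)$ is a submersion, so $\nu_S$ has a density. If $S$ is tied, the constant rank theorem places its values in countably many submanifolds of positive codimension. Then $\nu_S$ is concentrated on a null set.

Choose maximal free sets $I\subseteq A$ and $I'\subseteq A'$. The ranks add if and only if $I\cup I'$ is free.

If $F$ separates $A,A'$, then Lemma 1 gives $\nu_{I\cup I'}\ll\nu_I\otimes\nu_{I'}\ll\operatorname{vol}$. Since $\nu\ne0$, the set $I\cup I'$ is free.

Conversely, let $I\cup I'$ be free. Then $\nu_{I\cup I'}$ has a density and is $\{I,I'\}$-split. By the constant rank theorem, countably many open sets cover $\mathcal Z_\tau$, on each of which $\mathbf a_A$ is a function of $\mathbf a_I$ and $\mathbf a_{A'}$ is a function of $\mathbf a_{I'}$. Partition $F$ according to the first such set that contains the latent. This writes $\nu_B$ as a countable sum of $\{A,A'\}$-split measures. $\square$

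**Proof of Proposition 3.** We use three known facts about the o-minimal structure $\mathbb R_{\rm an}$, in which analytic maps on compact cubes are definable.

- For every $\beta$, a bounded definable set of dimension $j$ is the union of the images of finitely many $C^\beta$ maps on $(0,1)^j$ with bounded derivatives up to order $\beta$ (Pila & Wilkie, 2006).
- If all fibers of a definable map are discrete, they are finite and their sizes are uniformly bounded (van den Dries & Miller, 1996).
- If $\Delta\not\equiv0$ is analytic near a compact cube, then $|\Delta|^{-s}$ is integrable on the cube for all small $s>0$ (Atiyah, 1970).

Let $S$ be tied for $\tau$. By analyticity, the Jacobian has rank less than $|S|$ on the whole cube. So $\mathbf a_S(\tau,[0,1]^M)\cap[0,1]^S$ is definable of dimension less than $|S|$. Apply the first fact. Subdividing and rescaling the domains makes the derivatives at most $1$, and adding unused variables gives finitely many patches.

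Let $S$ be free. Choose a maximal minor $\Delta\not\equiv0$ of the Jacobian, say in the first $|S|$ variables. Define $\Phi(\mathbf z)=(\mathbf a_S(\tau,\mathbf z),z_{|S|+1},\dots,z_M)$. On $(0,1)^M\cap\{\Delta\ne0\}$ its fibers are discrete, so they have at most $b$ points for some $b$. The image of Lebesgue measure on $\mathcal Z_\tau$ has density $f(\mathbf w)=\sum_{\mathbf z\in\mathcal Z_\tau:\,\Phi(\mathbf z)=\mathbf w}|\Delta(\mathbf z)|^{-1}$. Convexity and a change of variables give

$$\int f^p\le b^{p-1}\int_{[0,1]^M}|\Delta|^{1-p}.\tag{6}$$

This is finite for $p>1$ close to $1$. Integrating out the last coordinates over $[0,1]$ does not increase the $L^p$-norm. Choose one $p$ for the finitely many pairs $(\tau,S)$, and put $\alpha=1-1/p$. For affine maps $\Delta$ is constant, so $f$ is bounded. $\square$

We now analyze the training step for one probe.

**Proposition 4.** *Fix a probe $S$. Let $F$ be an event on which $\mathbf x_S$ lies in a fixed union of $H$ patches and $\|\mathbf y_S-\mathbf x_S\|\le\delta$. Write $\operatorname{miss}(U)=\mathbb P(F,\ \mathbf x_S\notin U^{+1})$.*

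1. *Let $n\ge C\lambda\varepsilon^{-2}h^{-m}$. Whatever happens outside $F$, we have $\operatorname{vol}(U_S^{+3})\le\delta/\varepsilon$. With probability at least $1-\varepsilon$, also $\operatorname{miss}(U_S)\le CH\varepsilon$.*
2. *Let $n\ge C\lambda\varepsilon^{-1}h^{-m}$ and $D\delta^\alpha\le\varepsilon$. Suppose that $\|\mathbf y_S-\mathbf x_S\|\le\delta$ always, and that $\mathbb P(F^c,\ \mathbf x_S\in E)\le D\operatorname{vol}(E)^\alpha$ for all Borel $E$. With probability at least $1-3\varepsilon$,*
$$\operatorname{vol}(U_S^{+3})\le4cH\delta\log n\qquad\text{and}\qquad\operatorname{miss}(U_S)\le CH\varepsilon\log n.$$

*Proof.* Call a training point a *surface point* if $F$ holds for it. By Lemma 3, a fixed family of $H'=Hh^{-d}$ tubes covers all surface points. Let $J$ be the number of selected tubes.

**Step 1: few tubes imply a small miss probability.** When training stops, each tube of the fixed family contains fewer than $\theta$ uncovered points. So at most $H'\theta=8cH\varepsilon n$ surface points are uncovered. Every covered surface point has $\mathbf x_S\in U_S^{+1}$. Thus the empirical version of the miss probability satisfies $\widehat{\operatorname{miss}}(U_S)\le8cH\varepsilon$.

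For a fixed set $U$, the Chernoff bound gives
$$\mathbb P\big(\widehat{\operatorname{miss}}(U)\le\operatorname{miss}(U)/2\big)\le e^{-n\operatorname{miss}(U)/8}.$$
Fix a deterministic $J_0\ge1$. There are at most $(|\mathcal T|+1)^{J_0}$ unions of at most $J_0$ tubes. By a union bound and Lemma 3, with probability at least $1-\varepsilon$,

$$J\le J_0\quad\Longrightarrow\quad\operatorname{miss}(U_S)\le16cH\varepsilon+CJ_0\lambda/n.\tag{7}$$

**Step 2: proof of part 1.** Each selected tube covers at least $\theta$ new points, so $J\le n/\theta=1/(8c\varepsilon h^d)$. Lemma 3 gives the volume bound. Apply (7) with $J_0=1/(\varepsilon h^d)$.

**Step 3: the remaining points in part 2.** Let $f$ be the density of $\mathbb P(F^c,\ \mathbf x_S\in\cdot\,)$, and let $E_*=\{f>\varepsilon/\delta\}$. A subset of $E_*$ of volume $\delta$ would have mass greater than $\varepsilon\ge D\delta^\alpha$, which is impossible. So $\operatorname{vol}(E_*)<\delta$, and $E_*$ has mass at most $\varepsilon$.

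Call a training point outside $F$ *heavy* if $\mathbf x_S\in E_*$, and *light* otherwise. A light point observed in a tube $U$ has $\mathbf x_S\in U^{+1}\setminus E_*$. This has probability at most $(\varepsilon/\delta)\,c\delta h^d=c\varepsilon h^d$.

A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Since $n\varepsilon h^d\ge C\lambda$, a union bound shows that with probability at least $1-2\varepsilon$:

- every tube contains at most $2cn\varepsilon h^d=\theta/4$ light points;
- there are at most $2n\varepsilon$ heavy points.

**Step 4: counting the greedy steps.** On this event, at most a quarter of the points newly covered in any step are light. So either at least a quarter of them are heavy, or at least half are surface points.

A step of the first kind covers at least $\theta/4$ heavy points. There are at most $8n\varepsilon/\theta\le H'$ such steps.

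Suppose $s$ surface points are uncovered before a step of the second kind. Some tube of the fixed family contains at least $s/H'$ of them, so the selected tube contains at least $s/H'$ uncovered points. The step therefore reduces $s$ to at most $s(1-1/(2H'))$. Each such step requires $s\ge1$, so there are at most $2H'\log n+1$ of them.

Hence $J\le J_0:=4H'\log n$, since $n\ge3$. Lemma 3 gives the volume bound. The bound on the miss probability follows from (7), because $J_0\lambda/n\le4H\varepsilon\log n$. $\square$

### A.3 Main Results

**Proof of Theorem 1.** Let $\mu$ be the law of $\mathbf x$, and let $\mu_\pi=\bigotimes_{B\in\pi}\mu_B$. The Lebesgue decomposition gives a Borel set $E_\pi$ with $\mu|_{E_\pi}\ll\mu_\pi$ and $\mu_\pi(E_\pi^c)=0$. For the one-block partition take $E_\pi=\mathbb R^N$. Define $\pi^*(\mathbf x)$ as the common refinement of all $\pi$ with $\mathbf x\in E_\pi$. It has two properties.

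*(a) The restriction of $\mu$ to $\{\pi^*=\pi\}$ is $\pi$-split.* On each cell of the finite algebra generated by the sets $E_{\pi'}$, this follows from Lemma 1. Sum over the cells.

*(b) If $F$ is an event and $\nu=\mathbb P(F,\ \mathbf x\in\cdot\,)$ is $\pi$-split, then $\pi^*(\mathbf x)$ refines $\pi$ almost surely on $F$.* Indeed, Lemma 1 gives $\nu\ll\bigotimes\nu_B\le\mu_\pi$, so $\nu(E_\pi^c)=0$.

For part 1, take an event on which $\sigma$ is constant. On this event the regions are rendered from distinct slots by fixed maps. Since the slots are separate, the restricted law of $\mathbf x$ is split for the partition into regions. Apply (b).

For part 2, suppose that regions and blocks differ with positive probability. Then there is an event of positive probability on which $\sigma$ and $\pi^*(\mathbf x)$ are constant and some region $B$ strictly contains a block $A$. By (a), this event separates $A$ from $B\setminus A$. So the model is not irreducible.

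Conversely, suppose that an event $F$ of positive probability separates the parts of a region $A\sqcup A'$. Shrink $F$ so that $\sigma$ is constant, and let $\nu=\mathbb P(F,\ \mathbf x\in\cdot\,)$. Then $\nu\ll\bigotimes_k\nu_{B_k}$ and $\nu_{A\cup A'}\ll\nu_A\otimes\nu_{A'}$. So $\nu$ is split for a partition strictly finer than the regions. By (b), the regions are not the blocks on $F$.

For part 3, use $N$ slots. Slot $k$ stores the pair $(B,\mathbf x_B)$ for the $k$th block $B$ of $\pi^*(\mathbf x)$, or a dummy symbol if there are fewer than $k$ blocks. It owns the pixels of $B$, and the renderer writes the stored values there. By (a), the joint law of the slots is a finite sum of measures that are split into single slots. Lemma 1 shows that the slots are separate, and part 2 shows that the model is irreducible. $\square$

**Proof of Corollary 1.** An auto-encoder as in part 1 is a layered model of $\mathbf x$. By Thm. 1, its masks are unions of true regions. So it has at most as many masks as there are regions, with equality exactly when they coincide. The construction for Thm. 1(3) attains equality.

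For part 2, fix an event of positive probability on which the types and both owner maps are constant. Every mask $\hat B_j$ has $r(\hat B_j)\le M$. Otherwise it would contain a free set $S$ of $M+1$ pixels. Then $\mathbf x_S$ would have a density on this event while lying in a locally Lipschitz image of $\mathbb R^M$, which is a null set.

Summing over the $\hat K$ given regions and using subadditivity of rank,
$$\hat KM\ge\sum_jr(\hat B_j)\ge\sum_k\sum_jr(\hat B_j\cap B_k)\ge\sum_kr(B_k)=\hat KM.$$
If one of these regions met two masks, (2) would make the last inequality strict. If two lay in one mask, that mask would have rank at least $2M$. $\square$

**Proof of Theorem 2.** Suppose that no free probe is flagged and every circuit in $\mathcal S$ is flagged. Every flagged probe is then tied, so it contains a flagged circuit. Proper subsets of circuits are not flagged. Hence the minimal flagged probes are exactly the circuits in $\mathcal S$, and the output is correct.

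Fix $S$. By Lemma 2, Prop. 4(2) applies with $F=\{S\text{ is tied}\}$. Condition on a training set for which its conclusion holds.

If $S$ is free and flagged in the test image, then $\mathbf x_S\in U_S^{+3}$. By (5) for the test model, this has probability at most
$$D(4cH\delta\log n)^\alpha\le4cH\varepsilon\log n.$$

If $S$ is a circuit and is not flagged, then $\mathbf x_S\notin U_S^{+1}$. In that case $S$ is owned by a single slot, whose value lies in
$$E=\{(\tau,\mathbf z):\ S\text{ is tied for }\tau,\ \ \mathbf a_S(\tau,\mathbf z)\notin U_S^{+1}\}.$$
By (3), this has probability at most $\Gamma\operatorname{miss}(U_S)\le\Gamma CH\varepsilon\log n$.

Add the probability $3\varepsilon$ of a bad training set and sum over $S$. This proves part 2, and part 1 is the case $\mathbb P'=\mathbb P$, $\Gamma=1$.

Finally, $1/\delta\le n^\beta$. Each probe therefore has at most $n^C$ tubes, each a union of at most $n^C$ cubes, and training takes at most $n$ steps. This gives the running time. $\square$

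**Proof of Corollary 2.** Take $1/h=\lceil(D/\varepsilon)^{1/(\alpha\beta)}\rceil$ in Thm. 2. The required sample size is $\tilde O(\varepsilon^{-1}(D/\varepsilon)^{m/(\alpha\beta)})$, which gives (4) and part 1. For part 2, use Prop. 3 and choose $\beta$ with $m/(\alpha\beta+m)<\kappa$.

For part 3, take $\beta=1$, $h=\varepsilon^2$ and $n\ge C\lambda\varepsilon^{-2}h^{-m}$, with $1/\varepsilon\to\infty$ through the integers. Fix compact subsets of the $\mathcal Z_\tau$ that contain all latents except with probability $\xi$. Let $F$ be the event that $S$ is tied and all latents lie in these subsets. By the constant rank theorem and compactness, finitely many patches contain $\mathbf x_S$ on $F$. Their number does not depend on $\varepsilon$.

By Prop. 4(1), the probability that $S$ is tied and not flagged has limit superior at most $\xi$. Also $\operatorname{vol}(U_S^{+3})\le\varepsilon$. Since $\mathbf x_S$ has a density when $S$ is free, the probability of a false flag tends to zero. Sum over $S$ and let $\xi\to0$. $\square$

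**Proof of Theorem 3.**

**Step 1: the models.** Fix a smooth function $\psi:\mathbb R^m\to[0,1]$ that is supported in $(0,1)^m$ and equals $1$ on $[\frac14,\frac34]^m$. Choose $c_0>0$ so that $c_0\psi$ and its derivatives up to order $\beta$ are bounded by $2^{-m-3}$. Put $1/h=\lceil n^{1/(m+\beta)}\rceil$ and $\eta=c_0h^\beta$.

Divide the unit cube into cells of side $h$ with lower corners $\mathbf s_j$. For parameters $\omega_j\in[0,1]$, let
$$g(\mathbf z)=g_0(\mathbf z)+\eta\sum_j\omega_j\,\psi\Big(\frac{\mathbf z-\mathbf s_j}h\Big),\qquad g_0(\mathbf z)=\sum_{i=1}^m2^{-i-1}z_i.$$
The first object has appearance $(z_1,\dots,z_m,\frac1m\sum_iz_i,g(\mathbf z))$. The second shows its own first latent coordinate at every pixel. Both latents are uniform and independent. Independently of them, the second object hides the last pixel with probability $1-\eta$. All other pixels belong to the first object.

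**Step 2: regularity.** For $i\ne i'$, both $|\partial_ig|$ and $|\partial_ig-\partial_{i'}g|$ are at least $2^{-m-2}$. So any $m$ pixels of the first object have a Jacobian determinant of absolute value at least $2^{-m-2}/m$.

These $m$ pixels also determine $\mathbf z$. This is clear if all of them are linear. Otherwise the linear ones confine $\mathbf z$ to a line in direction $\mathbf e_i$ or $\mathbf e_i-\mathbf e_{i'}$, along which $g$ is strictly monotone. Their density, and that of any subset, is therefore at most $m2^{m+2}$.

Any $m+1$ pixels of the first object form a circuit and parametrize a patch. For the second object, single pixels are uniform and larger probes lie in one patch. The model is thus $(1,\beta,m2^{m+2})$-regular. It is irreducible, since the first object shows at least $m+1$ pixels and the second at most one.

**Step 3: the error.** Draw the $\omega_j$ independently and uniformly. With probability $2^{-m}$, the test latent $\mathbf z$ of the first object lies in the central part of some cell $j$, where the bump equals $1$. Given $\mathbf z$, the probability that no training image shows $g$ at a point of this cell is
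$$(1-\eta h^m)^n\ge1-c_0\ge\tfrac12.$$
On these events, $\omega_j$ is still uniform given $\mathbf z$ and the fully annotated training set.

The first $m+1$ test pixels carry no further information. Consider the last one. On the interval $[g_0(\mathbf z),g_0(\mathbf z)+\eta]$, the case that it belongs to the first object contributes density $\eta\cdot\eta^{-1}=1$. The case that it is hidden contributes density $1-\eta\ge\frac12$. The two cases have different segmentations, so any rule errs with conditional probability at least $\eta/2$.

The error averaged over $\omega$ is at least $2^{-m-2}\eta\ge c'n^{-\beta/(\beta+m)}$. Some $\omega$ attains this bound.

For affine renderers, take $g=g_0+\eta\omega$ with a single uniform $\omega$ and $\eta=1/(2n)$. With probability at least $\frac12$, no training image shows $g$. The same argument gives an error of at least $\eta/4=1/(8n)$. $\square$

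**Proof of Theorem 4.** By Thm. 2, all $n'+1$ images are segmented correctly except with probability at most $(n'+1)\,\mathrm{err}$.

Let $p_j$ be the probability that a scene has a visible object of class $j$. Consider the event that some class is visible in the test scene, but none of its members appears whole and as a segment in the stored images. By exposure, its probability is at most
$$\sum_{j=1}^Qp_j(1-\gamma p_j)^{n'}\le\sum_{j=1}^Qp_je^{-\gamma n'p_j}\le\frac Q{\gamma n'}.$$

Assume that neither failure occurs, and let $o_k$ be as in the statement. The store contains a whole object of its class. This object has silhouette $W(o_k)$ and matches $\mathbf y$ on $B_k$ within $\rho+2\delta$. So the encoder returns a pair with $|B'|\ge|W(o_k)|$.

The returned segment is part of a single object $o\in\mathcal O$. We have $B_k\subseteq B'\subseteq W(o)$ and $\|\mathbf a_{B_k}(o)-\mathbf a_{B_k}(o_k)\|\le\rho+4\delta$. Since $B_k$ determines $o_k$, the two sprites are within $\rho'$, and in particular $W(o)=W(o_k)$. Hence $B'=W(o_k)$, and the stored values are within $\rho'+\delta$ of those of $\phi(o_k)$. $\square$

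**Proof of Theorem 5.** For each probe $S$, apply Prop. 4(1) with $F$ the event that $S$ is tied and has no mixed pixel. The probability that $F$ holds and $S$ is not flagged is at most $CH\varepsilon$. If $S$ is free, unmixed and flagged, then $\mathbf x_S\in U_S^{+3}$. By (5), this has probability at most $D(\delta/\varepsilon)^\alpha\le\varepsilon$.

So, except with probability $C|\mathcal S|H\varepsilon$, every unmixed probe is flagged exactly when it is tied. Subsets of unmixed probes are unmixed. An unmixed probe is then a minimal flagged probe exactly when it is a circuit.

Suppose $u,v$ are linked. Either $\{u,v\}$ is a minimal flagged probe, or at least $t+1$ such probes contain $u,v$ and are otherwise disjoint. In both cases one of these probes is unmixed. It is a circuit, so $u$ and $v$ lie in the same region. This proves part 1.

Now suppose $u,v$ are as in part 2 but are not linked. At most $t$ probes were kept, and they use at most $t(M-1)$ pixels besides $u,v$. Delete these pixels and all mixed pixels from the region. At most $tM$ pixels are deleted, so the remaining set is irreducible and contains a circuit through $u$ and $v$.

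This circuit is a minimal flagged probe. It differs from $\{u,v\}$, since the pixels are not linked. It meets every kept probe only in $\{u,v\}$, so it is not among them and yet would have been kept. This contradiction proves part 2. $\square$
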